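# ON THE EXCEPTIONAL SET OF BAYES' ESTIMATES IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let the observations be independent and identically distributed on a countable set. By Doob (1949), the posterior is consistent outside a set of parameters of prior probability 0. Freedman (1963) raised the problem of identifying this exceptional set, and of choosing the prior so as to make it empty. With finitely many states, he found it to be the complement of the carrier of the prior. With infinitely many, he showed that it can be residual even when the carrier is everything, and that it is empty for tail-free priors with full carrier. This leaves open which other priors behave well, and what the exceptional set of a bad one can look like. We treat both questions for arbitrary priors.

Write $\pi(c)$ for the prior probability that a sample of the appropriate size has the frequency table $c$. Bayes postulated, for two states, that all tables of a given size are equally likely; see Stigler (1982). With infinitely many states this is impossible. Nevertheless, two asymptotic forms of the postulate are necessary and sufficient for consistency and for asymptotic normality.

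Section 3 shows that a prior is consistent at every parameter if and only if it has full carrier and is *asymptotically tail-free* at every parameter of infinite support. This means that, along almost every sample sequence, changing a fixed finite set of frequencies by bounded factors changes $\pi$ by only $e^{o(n)}$. Two consequences follow. First, every everywhere consistent prior obeys the inverse of Sanov's theorem on the states of positive probability. Thus consistency alone fixes the exact exponential rate at which false values are discarded. Second, a nonempty exceptional set contains cubes of every finite dimension near each of its points. A prior which is consistent outside a countable or finite-dimensional set is therefore consistent everywhere.

Section 4 concerns one parameter value and finitely many states, each of positive probability and together of probability less than 1. It shows that the posterior of their probabilities is asymptotically normal, in probability, exactly when their Bayes' estimates are efficient. This happens exactly when $\pi$ is asymptotically constant under changes of order $n^{1/2}$ in their frequencies.

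Section 5 identifies the possible exceptional sets within any $\sigma$-compact family of distributions with infinite supports and pairwise nonproportional tails, such as the Poisson family. They are precisely the $G_{\delta\sigma}$ sets. Section 6 shows that the everywhere consistent priors do not form a Borel set, so no criterion built from countably many conditions on the moments can replace that of Section 3. Section 7 answers affirmatively a question of Freedman about priors on smooth arcs. We do not characterize the exceptional sets as subsets of the whole parameter space, and we make no claim about continuous observations.

For earlier work on the countable case, see [6], [9], [10]; sufficient conditions for normality with a growing number of states are in [2]. The general theorems of Schwartz (1965) and Kleijn (2021) give sufficient conditions for consistency. Barron (1988) and Xing and Ranneby (2008) characterize exponential consistency, given a lower bound on the marginal likelihood or on the prior mass of Kullback–Leibler neighborhoods. No such bound is assumed in Sections 3 and 4. The inverse Sanov theorem is due to Ganesh and O'Connell, for finite sample spaces [11] and for Dirichlet priors [12]. Posterior normality has been deduced from the behavior of predictive probabilities under the joint law of parameter and data [7], whereas Section 4 concerns a specified parameter. Our result on the size of the exceptional set contrasts with binary regression, where that set can be a single point [4].

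The proofs borrow the expression of a posterior mean as a ratio of marginal probabilities [15], the recovery of a convex function from chains of subgradients [16], and exponential tilting [3]. Sections 4 to 7 can be read independently of Section 3 and of one another.

**2. Notations and definitions.** Let $I=\{1,2,\dots\}$. Let $L$ be the compact set of nonnegative functions $\lambda$ on $I$ with sum at most 1, with metric $d(\lambda,\lambda')=\sum 2^{-i}|\lambda(i)-\lambda'(i)|$. Let $\Lambda$ be the subset where the sum is 1. On $\Lambda$, the $l_1$ norm $\|\cdot\|$ gives the same topology. A *prior* is a Borel probability $\mu$ on $\Lambda$. It has *full carrier* if it charges every nonempty open set. For $\theta\in\Lambda$, the *support* is $I_\theta=\{i:\theta(i)>0\}$, and $P_\theta$ makes $X_1,X_2,\dots$ independent with law $\theta$.

A *table* is a function $c$ from $I$ to the nonnegative integers with finite sum $|c|$. The table of $X_1,\dots,X_n$ is $N_n$, and $e_i$ is the table of the single observation $i$. Put
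$$\lambda^c=\prod_i\lambda(i)^{c(i)},\qquad m(c)=\int\lambda^c\,\mu(d\lambda),\qquad \pi(c)=\frac{|c|!}{\prod_i c(i)!}\,m(c).$$
The posterior and the Bayes' estimate are
$$\mu_c(d\lambda)=\lambda^c\mu(d\lambda)/m(c),\qquad \beta_c(i)=m(c+e_i)/m(c).\tag{1}$$
If $m(c)=0$, let $\mu_c$ be point mass at $0\in L$ and let $\beta_c=0$. For $c=N_n$ we write $\mu_n$ and $\beta_n$. A condition involving $\log 0$ or division by 0 is understood to fail.

DEFINITION 1. The prior is *consistent at* $\theta$ if $\mu_n$ converges weakly to point mass at $\theta$, a.s. $[P_\theta]$. The *exceptional set* $E=E(\mu)$ consists of the $\theta\in\Lambda$ at which it is not consistent.

We use two results of [8]. By Theorem 1 there, if $I_\theta$ is finite, then $\mu$ is consistent at $\theta$ exactly when $\theta$ is in its carrier. By Theorem 6 there, a tail-free prior with full carrier is consistent everywhere. The tail-free priors we need are the laws of
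$$\lambda(i)=U_i\prod_{r<i}(1-U_r),\tag{2}$$
where the $U_i$ are independent beta variables.

The estimates and the posterior have the same exceptional set.

LEMMA 1. *The prior is consistent at $\theta$ if and only if $\beta_n\to\theta$ a.s. $[P_\theta]$.*

PROOF. Only sufficiency needs proof. If $\theta(i)=0$, convergence of the posterior mean of $\lambda(i)$ is enough. Suppose $\theta(i)>0$. By the conditional Borel–Cantelli lemma, if $\beta_{N_n+e_i}(i)>\theta(i)+\epsilon$ for infinitely many $n$, then almost surely $X_{n+1}=i$ for infinitely many of these $n$. This contradicts the hypothesis. So the posterior second moment $\beta_n(i)\beta_{N_n+e_i}(i)$ has upper limit at most $\theta(i)^2$, and the posterior variance tends to 0. ∎

DEFINITION 2. Let $I_\theta$ be infinite, and let $F$ be a finite nonempty subset of it. The *slice* $S_F(\theta)$ is the set of $\theta'\in\Lambda$ which have support $I_\theta$ and are proportional to $\theta$ off $F$. The *tail class* $[\theta]$ is the union of these slices.

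DEFINITION 3. Let $I_\theta$ be infinite. The prior is *asymptotically tail-free at* $\theta$ if, for every finite nonempty $F\subset I_\theta$ and every $\delta\in(0,1)$,
$$\max_c\,|\log\pi(c)-\log\pi(N_n)|=o(n)\quad\text{a.s. }[P_\theta].$$
The maximum is over the tables $c$ which agree with $N_n$ off $F$ and satisfy $\delta n\le c(i)\le n/\delta$ on $F$.

To explain the name, let $\mu$ be tail-free, let $k$ be large, and let $c$ and $c'$ agree beyond $k$. Then $\pi(c)/\pi(c')$ is unchanged by pooling the states beyond $k$. For a finite number of states and a prior with full carrier, $\log\pi(c)=o(|c|)$ uniformly.

**3. Consistent priors are asymptotically tail-free.** Put
$$K(\theta,\lambda)=\sum_{i\in I_\theta}\theta(i)\log[\theta(i)/\lambda(i)].$$
Let $L_\theta$ be the compact space of restrictions to $I_\theta$ of members of $L$, and let $\mu_n^+$ be the image of $\mu_n$ in $L_\theta$. We say that the *inverse Sanov theorem holds at* $\theta$ if, a.s. $[P_\theta]$, for all open $G$ and closed $H$ in $L_\theta$,
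$$\liminf n^{-1}\log\mu_n^+(G)\ge-\inf_G K(\theta,\cdot),\qquad \limsup n^{-1}\log\mu_n^+(H)\le-\inf_H K(\theta,\cdot).$$

THEOREM 1. *Let $\mu$ be any prior, and let $\theta$ have infinite support. The following are equivalent.*

(i) *$\mu$ is consistent at every point of $[\theta]$.*

(ii) *In each slice $S_F(\theta)$, the points at which $\mu$ is consistent are dense.*

(iii) *$\mu$ is asymptotically tail-free at $\theta$.*

(iv) *The inverse Sanov theorem holds at every point of $[\theta]$.*

COROLLARY 1. *The exceptional set is empty if and only if $\mu$ has full carrier and is asymptotically tail-free at every $\theta$ of infinite support. In that case the inverse Sanov theorem holds at every such $\theta$.*

THEOREM 2. *Let $\mu$ be any prior, and let $\theta\in E$ have infinite support. There is an $i\in I_\theta$ with the following property. For every finite $F$ with $i\in F\subset I_\theta$, each neighborhood of $\theta$ contains a nonempty relatively open subset of $S_F(\theta)$ which lies in $E$.*

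COROLLARY 2. *For any prior, each neighborhood of each point of $E$ contains topological cubes of every finite dimension lying in $E$. Hence if $E$ is countable, or has finite topological dimension, it is empty.*

We begin with some preparation. If $m(c)=0$ for a table $c$ carried by $I_\theta$, then under each member of $[\theta]$ the posterior is eventually point mass at 0. Statements (i)–(iv) all fail, and Theorem 2 is trivial. Suppose from now on that there is no such table.

Fix $F$, and let $\tau$ be $\theta$ conditioned on $I-F$. For $x\in(0,\infty)^F$ put $|x|=\sum x_i$ and
$$\theta_x(i)=\frac{x_i}{1+|x|}\quad(i\in F),\qquad \theta_x(i)=\frac{\tau(i)}{1+|x|}\quad(i\notin F).$$
Then $x\mapsto\theta_x$ is a homeomorphism onto $S_F(\theta)$. Under each $\theta_x$, the observations outside $F$ form an independent sequence $Y=(Y_1,Y_2,\dots)$ with common law $\tau$. This sequence is independent of the positions and values of the observations in $F$. Let $C_t$ be the table of $Y_1,\dots,Y_t$.

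Write $\langle x,\log\lambda\rangle=\sum_{i\in F}x_i\log\lambda(i)$, and define
$$f_t(x)=\frac1t\log\int\lambda^{C_t}e^{t\langle x,\log\lambda\rangle}\mu(d\lambda),\qquad f(x)=\sum_{i\in F}x_i\log x_i-(1+|x|)\log(1+|x|).$$
Each $f_t$ is finite and nonincreasing in every coordinate, and $\partial f/\partial x_i=\log\theta_x(i)$. Let $M_{t,x}$ be the probability proportional to $\lambda^{C_t}e^{t\langle x,\log\lambda\rangle}\mu(d\lambda)$. Then
$$dM_{t,x}=\exp\{t[f_t(y)-f_t(x)-\langle y-x,\log\lambda\rangle]\}\,dM_{t,y}.\tag{3}$$
Let $t_n$ be the number of observations outside $F$ among the first $n$. Almost surely under $\theta_x$, it runs through all the positive integers, and for large $n$,
$$\mu_n=M_{t_n,x_n},\qquad\text{where } x_n\to x\ \text{ and }\ t_n/n\to(1+|x|)^{-1}.\tag{4}$$

Let $O\subset(0,\infty)^F$ be a product of open intervals. Call $Y$ *regular on* $O$ if
$$f_t(y)-f_t(x)\to f(y)-f(x)\quad\text{uniformly for }x,y\text{ in compact subsets of }O.$$

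LEMMA 2. (a) *If $\mu$ is consistent at $\theta_x$ for a dense set of $x\in O$, then almost every $Y$ is regular on $O$.*

(b) *Suppose $Y$ is regular on $O$, $t_n\to\infty$, and $x_n\to x\in O$. Then for $i\in F$, the law of $\lambda(i)$ under $M_{t_n,x_n}$ tends to point mass at $\theta_x(i)$.*

PROOF. (a) Let $D$ be a countable dense set of such $x$. By (4) and Fubini's theorem, almost every $Y$ has this property: for each $x\in D$ there are points $x^t\to x$ such that $M_{t,x^t}$ tends to point mass at $\theta_x$. Fix such a $Y$. For $x,y\in D$,
$$\exp\{t[f_t(y^t)-f_t(x^t)]\}=\int e^{t\langle y^t-x^t,\log\lambda\rangle}\,dM_{t,x^t}.$$
Restricting the integral to small neighborhoods of $\theta_x$ gives
$$\liminf\,[f_t(y^t)-f_t(x^t)]\ge\langle y-x,\nabla f(x)\rangle.\tag{5}$$
Join $x$ to $y$ by a finite chain of points of $D$ close to equally spaced points of the segment, and add the inequalities (5) for consecutive points. The differences on the left telescope. The sum on the right can be made arbitrarily close to the line integral $f(y)-f(x)$. Interchanging $x$ and $y$, we conclude that
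$$f_t(y^t)-f_t(x^t)\to f(y)-f(x),\qquad x,y\in D.$$

Now let $w_t\to w\in O$ be arbitrary. Choose $y,y'\in D$ close to $w$, with $y<w<y'$ in every coordinate. Eventually $f_t(w_t)$ lies between $f_t(y'^{\,t})$ and $f_t(y^t)$. So $f_t(w_t)-f_t(x^t)\to f(w)-f(x)$, which proves regularity.

(b) Let $\delta,\epsilon>0$, and write $t=t_n$. By Markov's inequality,
$$t^{-1}\log M_{t,x_n}\{\lambda(i)>e^\delta\theta_x(i)\}\le f_t(x_n+\epsilon e_i)-f_t(x_n)-\epsilon\log\theta_x(i)-\epsilon\delta.$$
The right side tends to $-\epsilon\delta+O(\epsilon^2)$, which is negative for small $\epsilon$. The lower tail is handled with $x_n-\epsilon e_i$. ∎

PROOF OF THEOREM 1. In this proof, "regular" means regular on all of $(0,\infty)^F$. For tables $a$ carried by $F$, Stirling's formula gives
$$\log\pi(C_t+a)=t[f_t(a/t)-f(a/t)]+\log\frac{t!}{\prod_iC_t(i)!}+O(\log t),$$
uniformly for $a/t$ in compact sets. Use (4), and use the monotonicity of $f_t$ to pass from lattice points to all points. It follows that (iii) holds if and only if, for every $F$, almost every $Y$ is regular. Thus Lemma 2(a) shows that (ii) implies (iii). Clearly (i) implies (ii).

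Statement (iv) implies (i). Indeed, $K(\theta',\cdot)$ is lower semicontinuous on $L_\theta$ and vanishes only at $\theta'$. So the coordinates in $I_\theta$ are estimated consistently. Their limits sum to 1, which forces the other coordinates to 0.

It remains to deduce (iv) from (iii). Let $\theta'\in[\theta]$. For every sufficiently large $F$ we have $\theta'=\theta_x$ for some $x$. Let $\Delta$ be the set of $q\in[0,1]^F$ with $q_0=1-\sum_F q_i\ge0$. Let $p\in\Delta$ be the restriction of $\theta'$, so that $x=p/p_0$. Put
$$K_F(q)=\sum_{i\in F\cup\{0\}}p_i\log(p_i/q_i).$$
Fix a sample sequence for which $Y$ is regular and (4) holds. We claim that, as a neighborhood $V$ shrinks to $q\in\Delta$, the upper and lower limits in $n$ of
$$n^{-1}\log\mu_n\{\lambda|_F\in V\}\tag{6}$$
both tend to $-K_F(q)$. There are three cases.

If $q$ is interior to $\Delta$, take $y=q/q_0$. By Lemma 2(b), $M_{t,y}\{\lambda|_F\in V\}\to1$. Also $f(y)=\langle y,\log q\rangle+\log q_0$ and $f(x)=\langle x,\log p\rangle+\log p_0$, so
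$$f(y)-f(x)-\langle y-x,\log q\rangle=-K_F(q)/p_0.$$
The claim follows from (3) and (4).

If $q_0=0$ and the other coordinates are positive, use (3) with $y=sq$, bounding the $M_{t,y}$-measure by 1. Since $f(y)-\langle y,\log q\rangle=s\log s-(1+s)\log(1+s)$ tends to $-\infty$ as $s\to\infty$, the limit in (6) is $-\infty$.

If $q_i=0$ for some $i\in F$, fix $0<\epsilon<x_i$. Markov's inequality gives
$$\limsup t_n^{-1}\log\mu_n\{\lambda(i)<\delta\}\le f(x-\epsilon e_i)-f(x)+\epsilon\log\delta,$$
which tends to $-\infty$ as $\delta\to0$. This proves the claim.

Since $\Delta$ is compact, the claim yields the large deviation bounds for open and closed subsets of $\Delta$, with rate $K_F$ ([3], Theorem 4.1.11). Let $F$ increase to $I_\theta$. The space $L_\theta$ is the projective limit of the sets $\Delta$. By the Dawson–Gärtner theorem ([3], Theorem 4.6.1), the bounds hold on $L_\theta$ with rate $\sup_FK_F(\lambda|_F)$. Place the missing mass of $\lambda$ at one extra state. Then this supremum is the limit of the relative entropies on a generating sequence of partitions, and so equals $K(\theta',\lambda)$. ∎

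PROOF OF THEOREM 2. There is an $i\in I_\theta$ for which the posterior law of $\lambda(i)$ does not converge almost surely to point mass at $\theta(i)$. Let $F$ contain $i$, and write $\theta=\theta_x$. If the conclusion failed, the points of consistency would be dense in some product of intervals $O$ containing $x$. Lemma 2 and (4) would then contradict the choice of $i$. ∎

PROOF OF THE COROLLARIES. The distributions of finite support are dense, and such a distribution is in $E$ exactly when it is outside the carrier. With Theorem 1, this gives Corollary 1. The complement of the carrier is an open subset of $E$. With Theorem 2, this gives Corollary 2. ∎

**4. Efficient estimates make the posterior normal.** Freedman obtained the efficiency of the estimates and the normality of the posterior separately, from smoothness of the prior. In probability, each is equivalent to the other, with no hypothesis on the prior.

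THEOREM 3. *Let $\mu$ be any prior and $\theta\in\Lambda$. Let $F$ be a finite, nonempty, proper subset of $I_\theta$. The following are equivalent, all limits being in $P_\theta$-probability.*

(i) *$n^{1/2}[\beta_n(i)-N_n(i)/n]\to0$ for $i\in F$.*

(ii) *The posterior law of $\{n^{1/2}[\lambda(i)-N_n(i)/n]:i\in F\}$ converges weakly to the centered normal law with covariances $\theta(i)\delta_{ij}-\theta(i)\theta(j)$.*

(iii) *For each $M$, $\pi(N_n+a)/\pi(N_n)\to1$ uniformly over integer vectors $a$ carried by $F$ with $\|a\|\le Mn^{1/2}$.*

PROOF. As before, we may suppose that $m(c)>0$ for all tables carried by $I_\theta$, since otherwise all three statements fail. Let $\hat p=N_n/n$. Let $\nu_n$ be the posterior law of $Z=\{n^{1/2}\log[\lambda(i)/\hat p(i)]:i\in F\}$, and put
$$g_n(u)=\log\int e^{\langle u,z\rangle}\nu_n(dz),\qquad h(u)=\tfrac12\langle u,\Gamma u\rangle,\qquad\Gamma_{ij}=\delta_{ij}/\theta(i)-1.$$
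Statement (ii) says that $\nu_n\to N(0,\Gamma)$.

Write $n'=n+\sum a_i$. Stirling's formula gives
$$\frac{n'!}{n!}\prod_{i\in F}\frac{N_n(i)!\ \hat p(i)^{a_i}}{(N_n(i)+a_i)!}=\exp\{-h(n^{-1/2}a)+o(1)\},\tag{7}$$
uniformly when $a$ and $N_n(i)-n\theta(i)$, $i\in F$, are $O(n^{1/2})$. Hence, uniformly for $\|a\|\le Mn^{1/2}$,
$$\log[\pi(N_n+a)/\pi(N_n)]=g_n(n^{-1/2}a)-h(n^{-1/2}a)+o_P(1).\tag{8}$$

Formula (7) also shows that $P_\theta\{N_{n'}=c+a\}/P_\theta\{N_n=c\}$ is bounded away from 0 when $a$ and $c(i)-n\theta(i)$, $i\in F$, are $O(n^{1/2})$. Therefore, for any real function $T$ of tables and any nonrandom $a_n=O(n^{1/2})$ carried by $F$,
$$T(N_n)\to0\text{ in probability}\quad\text{implies}\quad T(N_n+a_n)\to0\text{ in probability}.\tag{9}$$

For $u\in R^F$, let $a_n(u)$ be the vector of integer parts of $n^{1/2}u$, and let $u_n=n^{-1/2}a_n(u)$. Suppose $g_n(u_n)\to h(u)$ for all rational $u$ in an open convex set. Being convex, the $g_n$ are then eventually locally bounded and equi-Lipschitz there, so $g_n\to h$ uniformly on compact subsets. This argument, and the ones below, apply to convergence in probability by passing to almost surely convergent subsequences.

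*(i) implies (ii).* Let $u$ have positive coordinates. Pass from $N_n$ to $N_n+a_n(u)$ by unit steps, raising one coordinate at a time. On the leg where coordinate $i$ is raised, $\beta_c(i)$ is nondecreasing, by (1) and the Schwarz inequality. Cut this leg into $r$ nearly equal pieces. By (i) and (9), at the cut points
$$\beta_c(i)=c(i)/|c|+o_P(n^{-1/2}).$$
On each piece $c(i)/|c|$ varies by $O(n^{-1/2}/r)$. Since $r$ is arbitrary, the last display holds uniformly on the leg. Consequently each of the $O(n^{1/2})$ steps multiplies $\pi$ by
$$\beta_c(i)\,\frac{|c|+1}{c(i)+1}=1+o_P(n^{-1/2}),$$
uniformly. By (8), $g_n\to h$ on the open positive orthant.

Fix $v$ in that orthant. The laws $e^{\langle v,z\rangle-g_n(v)}\nu_n(dz)$ have moment generating functions which converge near 0. So these laws converge to $N(\Gamma v,\Gamma)$. Removing the exponential factor shows that $\nu_n\to N(0,\Gamma)$ vaguely, and hence weakly.

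*(ii) implies (iii).* Let $u\in R^F$. Apply (9) to the Prohorov distance between the two laws in (ii). It follows that the law of $Z$ under $\mu_{N_n+a_n(u)}$ tends to $N(\Gamma u,\Gamma)$. But this law is $e^{\langle u_n,z\rangle-g_n(u_n)}\nu_n(dz)$, and $\nu_n\to N(0,\Gamma)$. Integrating a nonzero, nonnegative continuous function of compact support gives $g_n(u_n)\to h(u)$. The convergence is locally uniform, and (8) gives (iii).

*(iii) implies (i).* By (8), $g_n\to h$ locally uniformly on $R^F$. Since $g_n$ is convex and $g_n(0)=0$, for $n^{-1/2}\le\epsilon$ we have
$$-g_n(-\epsilon e_i)/\epsilon\le n^{1/2}g_n(n^{-1/2}e_i)\le g_n(\epsilon e_i)/\epsilon.$$
The limits of the outer terms are $O(\epsilon)$. The middle term is $n^{1/2}\log[\beta_n(i)/\hat p(i)]$, which therefore tends to 0. ∎

**5. Across tails, the exceptional set is arbitrary.** Theorem 2 ties together distributions whose tails are proportional. In a family where no two tails are proportional, the only restriction is a topological one. A $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets.

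THEOREM 4. *Let $\Theta\subset\Lambda$ be $\sigma$-compact. Suppose its members have infinite support, and no two of them are proportional outside a finite set. A subset $A$ of $\Theta$ equals $E(\mu)\cap\Theta$ for some prior $\mu$ if and only if it is a $G_{\delta\sigma}$ in $\Theta$. The prior can be chosen with full carrier.*

REMARK 1. Thus some prior with full carrier is consistent at the Poisson distribution with mean $x>0$ exactly when $x$ is rational, and another exactly when $x$ is irrational. The hypothesis on the tails cannot simply be dropped. A tail class is $\sigma$-compact, and by Theorem 2 it cannot meet $E$ in just one point.

PROOF OF NECESSITY. Let $G_{j,N}$ be the set of $\theta$ for which
$$P_\theta\big[\mu_n\{\lambda:d(\lambda,\theta)>1/j\}>1/j\text{ for some }n\ge N\big]>\tfrac12.$$
Membership is witnessed by finitely many finite samples. Their probabilities are continuous in $\theta$, and $\mu_c\{d(\lambda,\theta)>1/j\}$ is lower semicontinuous in $\theta$. So $G_{j,N}$ is open. By the Hewitt–Savage zero-one law, $E=\bigcup_j\bigcap_NG_{j,N}$.

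PROOF OF SUFFICIENCY. The prior will be a mixture of countably many stages. Each stage is a finite mixture of components of two kinds, called sound and biased. The frequencies of remote states will decide which component the posterior selects, and they will select a biased one only near $A$.

*Step 1. A covering of $A$.* This step is the device used in the Hahn–Sierpiński description of sets of convergence. Let the compact sets $\Theta_s$ increase to $\Theta$. Write $A=\bigcup_{j\ge1}A_j$, where $A_j$ is a $G_\delta$ contained in a compact subset $\Theta^j$ of $\Theta$.

Fix $j$, and let the relatively open sets $O_r$ decrease to $A_j$. Let $\rho_r(\theta)$ be the smaller of 1 and the distance from $\theta$ to $\Theta-O_r$. For $r\ge1$ and $p\ge0$, form the sets
$$V=\{\theta\in\Theta^j:2^{-p-1}\le\rho_r(\theta)\le2^{-p}\},\qquad W=\{\theta\in\Theta:2^{-p-2}<\rho_r(\theta)<2^{-p+1}\}.$$
Enumerate the triples $(j,V,W)$ so obtained as $(j_s,V_s,W_s)$, $s\ge1$. Each $V_s$ is compact and lies in the open set $W_s$. Among the indices $s$ with $j_s=j$, a point of $A_j$ lies in infinitely many $V_s$, while any other point of $\Theta$ lies in only finitely many $W_s$.

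*Step 2. The constants of a stage.* Stage $s$ will use no state beyond an integer $z_s$. Put $z_0=1$, and suppose $z_{s-1}$ has been chosen. Write
$$j=j_s,\qquad k=\max(j,z_{s-1}),\qquad V_s'=\Theta_s-W_s.$$
The map taking $\theta$ to its conditional distribution $\tau(\theta)$ on $(k,\infty)$ is continuous and one-to-one on $\Theta$. So there is a $\gamma>0$ such that the compact sets $\tau(V_s)$ and $\tau(V_s')$ are more than $2\gamma$ apart in $l_1$.

Choose in turn integers $t\ge s$, $M>k$, $n^*$ and $z_s>M$, so that for every $\theta\in V_s\cup V_s'$ the following hold together with probability at least $1-2^{-s}$.

(c1) The first $t$ observations exceeding $k$ arrive by time $n^*$, are at most $M$, and have empirical distribution within $\gamma$ of $\tau(\theta)$.

(c2) The first observation exceeding $M$ is not $z_s$.

This is possible because $V_s\cup V_s'$ is compact, hence tight, and its members have infinite support. Let $\mathcal A$ be the set of tables $b$ on $(k,M]$ with $|b|=t$ and $b/t$ within $\gamma$ of $\tau(V_s)$. It is a subset of $\mathcal B=\{0,\dots,t+1\}^{(k,M]}$.

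*Step 3. The components.* Let the $U_i$ be independent and uniform on $[0,1]$. For a probability $\zeta$ on $(l,\infty)$, let $Q(l,\zeta)$ be the law of the $\lambda$ which is given by (2) for $i\le l$, and by $\zeta(i)\prod_{r\le l}(1-U_r)$ for $i>l$.

Let $R$ be large. For $b\in\mathcal B$, define the probability $\eta_b$ by
$$\eta_b(i)=R^{-2(t+2-b(i))},\qquad k<i\le M,$$
with the remaining mass at $z_s$. Define $\zeta_b$ to be $1/(2k)$ on $(j,k]$ and $\eta_b/(2k)$ on $(k,M]$, with the remaining mass at $z_s$. Thus $\zeta_b(z_s)\ge\frac12$.

Component $b$ is $Q(k,\eta_b)$, called *sound*, if $b\notin\mathcal A$. It is $Q(j,\zeta_b)$, called *biased*, if $b\in\mathcal A$. Stage $s$ is the mixture of these components, with weights $w_b$ proportional to $R^{-\sum b(i)^2}$.

Let $c$ be a table carried by $[1,M]$, and let $c'$ be its restriction to $(k,M]$. The integral of $\lambda^c$ under component $b$ is $H_0(c)\eta_b^{c'}$ if the component is sound, and $H_1(c)\eta_b^{c'}$ if it is biased. Here $H_0$ and $H_1$ are positive and do not depend on $b$ or $R$. Moreover $H_0\ge\kappa H_1$, where $\kappa>0$ is the probability that $U_{j+1},\dots,U_k$ break a unit stick into $k-j+1$ pieces all of length at least $1/(2k)$.

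As a function of $b$, the product $w_b\eta_b^{c'}$ is proportional to
$$R^{-\sum_i(b(i)-c'(i))^2}.$$
It is largest at $b=\min(c',t+1)$, where it exceeds every other value by a factor of at least $R$. If $c'\notin\mathcal A$, this maximizing $b$ is not in $\mathcal A$ either. We can therefore fix $R$ so large that, for every $c$ carried by $[1,M]$:

(c3) If $c'\notin\mathcal A$, the biased components have at most the fraction $2^{-s}$ of the posterior mass of stage $s$.

(c4) If $c'\in\mathcal A$ and $|c|\le n^*$, they have at least the fraction $\frac34$.

For (c3) it is enough that the number of elements of $\mathcal B$ be at most $2^{-s}\kappa R$. Condition (c4) concerns finitely many tables.

*Step 4. The prior.* A table in (c4) contains a state beyond $z_{s-1}$, so it has likelihood 0 under all earlier stages. Give the stages positive weights which decrease so fast that, for each $s$ and each of the finitely many tables in (c4), stage $s$ has posterior probability at least $\frac23$. Call the mixture $\mu$. Component $b=0$ of each stage is sound, and $k\to\infty$ with $s$, so $\mu$ has full carrier.

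*Step 5. Verification.* Fix $\theta\in\Theta$. Almost surely $[P_\theta]$, the following three statements hold. Each stage eventually has posterior probability 0, because $I_\theta$ is infinite. By the Borel–Cantelli lemma, (c1) and (c2) hold for all large $s$ with $\theta\in V_s\cup V'_s$. Finally, for each $i$, the posterior law of $(\lambda(1),\dots,\lambda(i))$ is the same under all components $Q(l,\zeta)$ with $l\ge i$ and positive likelihood, and it tends to point mass at the true value. Indeed, under each of them $U_1,\dots,U_i$ have the same independent beta posteriors.

Suppose $\theta\notin A$, and fix $i$. We must show that the components with $l<i$ have total posterior probability tending to 0. Only finitely many of them are sound. The biased ones belong to stages with $j_s<i$, and $\theta\in V'_s$ for all but finitely many of these.

Consider such a stage, with $s$ large. Until an observation exceeds $M$, we have $c'\notin\mathcal A$, by (c1) and the choice of $\gamma$. From then on the stage has likelihood 0, by (c2). By (c3), its biased components never have posterior probability above $2^{-s}$. Dominated convergence over $s$ shows that $\theta\notin E$.

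Suppose instead that $\theta\in A_j$. There are infinitely many $s$ with $j_s=j$ and $\theta\in V_s$. For each large such $s$, condition (c4) applies at the time $n\ge s$ of the $t$th observation exceeding $k$. The biased components then have posterior probability at least $\frac12$, so
$$\beta_n(z_s)\ge\tfrac14\sum_{i>j}\theta(i)-o(1).$$
Since $z_s\to\infty$, the estimates do not converge to $\theta$ in $l_1$. Hence $\theta\in E$. ∎

**6. There is no Borel criterion.** The condition in Corollary 1 refers to every $\theta$. One might hope for a test involving only countably many sums, limits and inequalities in the moments $m(c)$. The next theorem rules this out.

THEOREM 5. *The priors with empty exceptional set do not form a Borel set in the weak topology.*

PROOF. A *tree* is a set of finite sequences of integers which contains the initial segments of its members. The trees with no infinite branch form a non-Borel subset of the compact space of all trees ([13], Section 27). We construct a continuous map $T\mapsto\mu_T$ such that $E(\mu_T)$ is empty exactly when $T$ has no infinite branch.

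Label the finite sequences by the even positive integers, so that the proper initial segments, or *ancestors*, of $s$ have smaller labels than $s$. Let $q_s\in\Lambda$ give mass $4^{-r}$ to each ancestor $r$ of $s$, and the rest, which exceeds $\frac12$, to $s$.

Define a prior $\nu$ by (2), with $U_i$ uniform for odd $i$. This ensures $\nu(\Lambda)=1$. For even $s$, once the laws of $U_1,\dots,U_{s-1}$ are fixed, put
$$w_s=2^{-s}\,\nu\{\lambda(r)\ge4^{-r}\text{ for all }r<s\}>0,$$
and give $U_s$ a beta law with mean at most $w_s4^{-s4^s}$. Then $\nu$ is tail-free with full carrier, so it is consistent everywhere. Let $\mu_T$ be the probability proportional to $\nu+\sum_{s\in T}w_s\delta_{q_s}$. It depends continuously on $T$.

Call $s$ *active* for a table $c$ if $c(s)>0$ and every other state occurring in $c$ is an ancestor of $s$. If $s$ is not active, then either $q_s^c=0$ or $c$ is carried by the ancestors of $s$. In both cases,
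$$w_sq_s^c\le2^{-s}\int\lambda^c\,d\nu.\tag{10}$$

Suppose $T$ has no infinite branch. The carrier of $\mu_T$ is full, so we need only consider $\theta$ of infinite support. If two states are active at different times along one sample sequence, one is an ancestor of the other. Hence only finitely many $s\in T$ are ever active. Each $q_s$ almost surely has likelihood 0 eventually. By (10) and dominated convergence, the total posterior probability of the atoms tends to 0. So $\mu_T$ is consistent at $\theta$.

Suppose $T$ has an infinite branch $s_1<s_2<\cdots$, and put $\theta(s_l)=2^{-l}$. With probability tending to $\frac12$, the first observation which is at least $s_l$ equals $s_l$ and arrives at a time $n\le4^l$. With positive probability, therefore, this happens for infinitely many $l$. At such a time $s=s_l$ is the only active state, and
$$w_sq_s^{N_n}\ge w_s4^{-s4^s}\ge\int\lambda(s)\,d\nu\ge\int\lambda^{N_n}\,d\nu.$$
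By (10), the atom $q_s$ then has posterior probability at least $\frac13$, so $\beta_n(s_l)\ge\frac16$. Thus $\theta\in E(\mu_T)$. ∎

**7. Priors on arcs are consistent.** Freedman ([8], Section 5) considered a prior on a smooth arc of finite $l_1$ length, with a continuous positive density with respect to arc length. A theorem of Schwartz gave $\beta_n\to\theta$ in probability at each point of the arc. He asked whether the posterior, or at least the estimate, converges almost surely. For such a prior, the ball of small radius $\epsilon$ about a point of the arc has mass at least a constant times $\epsilon$. So the next theorem shows that both converge.

THEOREM 6. *Let $\varphi(\epsilon)=-\log\mu\{\lambda:\|\lambda-\theta\|\le\epsilon\}$. If $\int_0^1\varphi(\epsilon)\,d\epsilon<\infty$, then $\mu$ is consistent at $\theta$.*

PROOF. Fix $\eta>0$. Let $\epsilon_k$ be $4^{-k}$ plus the length of $\{\epsilon\in(0,1):\varphi(\epsilon)>\eta2^k\}$. Then $\sum2^k\epsilon_k<\infty$, and $\varphi(\epsilon_k)\le\eta2^k$ for large $k$.

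Let $Q_k$ be the $\mu$-average of $P_\lambda$ over the ball of radius $\epsilon_k$ about $\theta$. On events determined by the first $2^k$ observations, $Q_k$ and $P_\theta$ differ by at most $2^k\epsilon_k$. Let $D_k$ be the event that the likelihood ratio of $Q_k$ to $P_\theta$ is below $\frac12$ at some time $n\le2^k$. Stopping at the first such time shows that $Q_k(D_k)\le\frac12P_\theta(D_k)$. Hence $P_\theta(D_k)\le2^{k+1}\epsilon_k$. Take $2^{k-1}<n\le2^k$ and apply the Borel–Cantelli lemma to obtain
$$m(N_n)\ge\tfrac12e^{-2\eta n}\,\theta^{N_n}\quad\text{eventually a.s. }[P_\theta].\tag{11}$$

The rest is the argument of Schwartz (1965). Let $B=\{\lambda:|\lambda(i)-\theta(i)|>2\delta\}$, and let $G_n$ be the event $|N_n(i)/n-\theta(i)|\le\delta$. By Hoeffding's inequality,
$$\int_{G_n}\int_B\frac{\lambda^{N_n}}{\theta^{N_n}}\,\mu(d\lambda)\,dP_\theta\le\int_BP_\lambda(G_n)\,\mu(d\lambda)\le2e^{-2n\delta^2}.$$
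Almost surely $G_n$ holds eventually, and so $\int_B\lambda^{N_n}d\mu\le e^{-n\delta^2}\theta^{N_n}$ eventually. Taking $\eta<\delta^2/2$ in (11) gives $\mu_n(B)\to0$ almost surely. ∎
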